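\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Lim}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\square$\medskip}

\begin{document}

\title{Selection, divergence and universality for max algebraic limits of Barabanov norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The max algebraic joint spectral radius (JSR) of a set of nonnegative matrices is the limit of the rescaled conventional JSRs of its Hadamard powers. We ask whether Barabanov norms pass to the limit in the same way. For a finite irreducible set, every limit point of the rescaled norms is one of the max algebraic Barabanov norms found by Guglielmi, Mason and Wirth, and we prove convergence when one component of the critical graph dominates the others. In general convergence fails, even for a pair of matrices with entries in $\{0,\frac12,1\}$ whose Hadamard powers all have a unique Barabanov norm. Our main theorem determines exactly how it can fail. For rational sets with unique norms, the sets of limit points are, up to a coordinate projection, precisely the accumulation sets of computable sequences with vanishing steps. Each of these is realised homeomorphically by a pair. It follows that convergence is undecidable, and that the limit can exist without being computable.
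\end{abstract}

\section{Introduction}

Barabanov norms \cite{Bar} are a basic tool in the study of the joint spectral radius (JSR). Guglielmi, Mason and Wirth \cite{GMW} carried them over to the max algebra. They showed that if the entrywise maximum $S$ of a compact set $\Psi$ of nonnegative matrices is irreducible, then each left max eigenvector $v$ of $S$ gives a max algebraic Barabanov norm $\max_i v_i|x_i|$. For the JSR itself, the two algebras are linked by more than analogy. Writing $\Psi^{(t)}$ for the set obtained by raising all entries to the power $t$, Peperko \cite{Pep1,Pep2} proved that $\rho(\Psi^{(t)})^{1/t}$ tends to the max algebraic JSR as $t\to\infty$. This suggests the question studied here. \emph{Do the conventional Barabanov norms of $\Psi^{(t)}$, rescaled in the same way, converge to one of the norms of \cite{GMW}? If not, which sets of norms do they approach?}

For a single primitive matrix the Barabanov norm is given by the left Perron vector, and the limit exists. Akian, Bapat and Gaubert \cite{ABG} analysed it by max algebraic methods. The matching statement in statistical mechanics is that Gibbs states of one-dimensional finite-range models converge at zero temperature \cite{Bre,Lep,CGU}. Gibbs states can diverge if the range is infinite or the lattice has higher dimension \cite{CH}. Gayral, Sablik and Taati \cite{GST} characterised the limit sets of uniformly chaotic two-dimensional models by connectedness and a computability condition, following a theorem of Hellouin de Menibus and Sablik \cite{HS} on cellular automata. We know of no earlier work on our question for sets of two or more matrices.

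One might expect the single matrix picture to persist, since the max algebraic JSR and the norms of \cite{GMW} depend only on the matrix $S$. We show that it does so under a generic condition on the critical graph. Without that condition, two matrices already produce behaviour as varied as that found in \cite{GST,HS}, and these papers are the model for the statement of our main result, Theorem \ref{thm:main}. Suppose that $\Psi$ is finite and rational, and that $\Psi^{(t)}$ has a unique Barabanov norm for large $t$. Then the set of limits is the accumulation set of a computable sequence whose steps tend to zero. Conversely, every such compact subset of $(0,\infty)^d$ is the one-to-one projection of the set of limits of a rational pair. Thus the limits may fill a circle, or a cube of any dimension. This can happen while the JSR is as regular as possible, namely $\rho(\Psi^{(t)})=q+2^{-t}$ for an integer $q$.

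The paper is organised as follows. Section \ref{sec:bg} fixes notation and recalls the results we use. In Section \ref{sec:elem} we define the set of limits and show that it consists of norms of the type found in \cite{GMW}. Section \ref{sec:crit} contains the convergence theorem. In Section \ref{sec:nec} we derive the restriction that computability places on the set of limits, and in Section \ref{sec:real} we show that there is no other restriction. Section \ref{sec:cons} draws some consequences and Section \ref{sec:conc} concludes.

\section{Background}
\label{sec:bg}

We write $e_1,\ldots,e_n$ for the standard basis of $\R^n$, and $\one$, $\one_{n\times n}$ for the vector and the matrix of ones. Inequalities and absolute values are taken entrywise, and $x\gg0$ means that all entries of $x$ are positive. The Hadamard power of $A\in\R^{n\times n}_+$ is $A^{(t)}=[a_{ij}^t]$. The same notation is used for vectors and for sets. An unlabelled norm $\|\cdot\|$ is the maximum norm.

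All sets $\Psi\subset\R^{n\times n}_+$ in this paper are finite, with $n\geq2$. We put $S=S(\Psi)=[\max_{A\in\Psi}a_{ij}]$ and call $\Psi$ \emph{irreducible} if $S$ is an irreducible matrix.

\medskip
\emph{Conventional Barabanov norms}

The conventional JSR is denoted by $\rho(\Psi)$. It is a continuous function of the matrices \cite{Jun}, and for nonnegative matrices it is nondecreasing in each entry. By a \emph{Barabanov norm} for $\Psi$ we mean an absolute (equivalently, monotone) norm $\nu$ such that, for some $\lambda\geq 0$,
\begin{equation}\label{eq:bar}
\lambda\,\nu(x)=\max_{A\in\Psi}\nu(Ax)\qquad\text{for all }x\in\R^n_+.
\end{equation}
As in \cite{GMW}, the identity is required on the nonnegative cone only. We therefore define norms on $\R^n_+$ and extend them by $\nu(x)=\nu(|x|)$. Iterating \eqref{eq:bar} at $x=\one$ shows that $\lambda=\rho(\Psi)$. Every irreducible $\Psi$ has a Barabanov norm \cite{GP}; see also \cite[Theorem 1]{GS}. Uniqueness always means uniqueness up to a positive factor.

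By \eqref{eq:bar}, each $x\geq0$ is the initial point of an \emph{extremal trajectory} for $\nu$. This is a sequence $x(m)=\lambda^{-1}A_mx(m-1)$, with $A_m\in\Psi$, along which $\nu$ is constant. We also note that every absolute norm satisfies
\begin{equation}\label{eq:sand}
\max_i x_i\nu(e_i)\leq\nu(x)\leq n\max_i x_i\nu(e_i),\qquad x\in\R^n_+.
\end{equation}

\emph{Max algebraic spectral theory}

The max product is $(A\otimes B)_{ij}=\max_ka_{ik}b_{kj}$. The graph of $S$ has an edge $(i,j)$ of weight $s_{ij}$ whenever $s_{ij}>0$. The largest geometric mean of the weights along a cycle is denoted by $\mu$, and it equals the max algebraic JSR of $\Psi$. If $S$ is irreducible, it has left and right max eigenvectors for $\mu$, and all of them are positive \cite{Bap}. It is shown in \cite[Section 4]{GMW} that if $v^T\otimes S=\mu v^T$ and $v\gg0$, then $\|x\|_v=v^T\otimes|x|$ is a \emph{max algebraic Barabanov norm}, that is,
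\[
\mu\|x\|_v=\max_{A\in\Psi}\|A\otimes x\|_v,\qquad x\in\R^n_+.
\]

The \emph{critical graph} is the union of the cycles with geometric mean $\mu$. Its strongly connected components are the \emph{critical components}. Suppose that $\mu=1$. The Kleene star $S^*=[s^*_{ij}]$ is the entrywise maximum of all max powers of $S$, including the identity. There is a positive diagonal matrix $D$ such that the entries of $D^{-1}SD$ equal $1$ on the critical edges and are less than $1$ elsewhere \cite{SSB}.

\medskip
\emph{Computability}

We call $K\subset\R^d$ an \emph{effective continuum} if it is the set of accumulation points of a bounded computable sequence $(x_j)$ in $\Q^d$ with $\|x_{j+1}-x_j\|\to0$. Such a set is nonempty, compact and connected. Rational boxes and images of computable curves are examples. This class is the finite-dimensional counterpart of those in \cite{HS,GST}.

A \emph{counter machine} has finitely many states and finitely many counters, which hold nonnegative integers and are initially zero. In each state it either increments a counter and moves to a prescribed state, or tests a counter. In a test it moves to one prescribed state if the counter is zero; otherwise it decrements the counter and moves to another. Every computable function can be computed by a counter machine, which can be constructed from a program for the function \cite{Min}.

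\section{Limits of Barabanov norms - elementary properties}
\label{sec:elem}

Let $\Psi$ be irreducible and $t\geq1$. Let $\nu_t$ be a Barabanov norm for $\Psi^{(t)}$, normalised by $\nu_t(e_1)=1$. Its \emph{rescaling} is the function $x\mapsto\nu_t(|x|^{(t)})^{1/t}$, and its \emph{profile} is the vector $v(t)$ with entries
\[
v_i(t)=\nu_t(e_i)^{1/t}.
\]
By \eqref{eq:sand},
\begin{equation}\label{eq:resc}
\|x\|_{v(t)}\leq\nu_t(|x|^{(t)})^{1/t}\leq n^{1/t}\|x\|_{v(t)}.
\end{equation}
Hence the rescaled norms converge along a sequence $t_k\to\infty$ exactly when the profiles do. We define $\Lim(\Psi)$ to be the set of all limits of profiles $v(t_k)$ with $t_k\to\infty$, allowing all choices of the norms $\nu_{t_k}$.

\begin{proposition}\label{prop:elem}
Let $\Psi$ be irreducible. There is an integer $C$ such that $\rho(\Psi^{(t)})\leq C^t$ for all $t\geq1$ and all profiles lie in $[1/C,C]^n$. The set $\Lim(\Psi)$ is nonempty and compact, and each $v\in\Lim(\Psi)$ satisfies $v^T\otimes S=\mu v^T$. In particular, every limit point of the rescaled norms is a max algebraic Barabanov norm $\|\cdot\|_v$.
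\end{proposition}

\begin{proof}
Put $r_t=\rho(\Psi^{(t)})^{1/t}$. Applying \eqref{eq:bar} to the basis vectors and using \eqref{eq:resc}, we obtain
\begin{equation}\label{eq:approx}
v(t)^T\otimes S\leq r_t\,v(t)^T\leq n^{1/t}\,v(t)^T\otimes S.
\end{equation}
Max multiplication by a right max eigenvector gives the known bounds $\mu\leq r_t\leq n^{1/t}\mu$. Thus $v_i(t)s_{ij}\leq n\mu\,v_j(t)$ for all $i,j$. As $S$ is irreducible and $v_1(t)=1$, this bounds the profiles above and away from zero. The remaining claims follow by letting $t\to\infty$ in \eqref{eq:approx}.
\end{proof}

If the norms $\nu_t$ are not unique, then $\Lim(\Psi)$ can be large for a trivial reason.

\begin{example}
Let
\[
\Psi=\left\{\begin{pmatrix}1&1/2\\0&0\end{pmatrix},\begin{pmatrix}0&0\\1/2&1\end{pmatrix}\right\}.
\]
For each $c\in[1/2,2]$, the formula $\max\{x_1+2^{-t}x_2,\;c^t(2^{-t}x_1+x_2)\}$ defines a Barabanov norm for $\Psi^{(t)}$ with profile $(1,c)^T$.
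\end{example}

We shall therefore insist on uniqueness in all our examples of divergence.

\section{The Critical Graph and Convergence}
\label{sec:crit}

Let $C_1,\ldots,C_r$ be the critical components of $S$. For $A\in\Psi$, let $A^{[l]}$ be the zero-one matrix, indexed by the nodes of $C_l$, whose $(i,j)$ entry is $1$ if and only if $(i,j)$ is a critical edge and $a_{ij}=s_{ij}$. Put
\[
h_l=\rho(\{A^{[l]}\mid A\in\Psi\}),\qquad h=\max_lh_l.
\]
A critical cycle yields a product with a nonzero diagonal entry, so $h\geq1$. Borrowing a term from \cite{CGU}, we call $C_l$ \emph{heavy} if $h_l=h$. Let $H$ be the set of nodes of the heavy components. The next result extends to sets of matrices a selection principle that is known for one matrix \cite{ABG,CGU}.

\begin{theorem}\label{thm:heavy}
Let $\Psi$ be irreducible and scaled so that $\mu=1$. Then every $v\in\Lim(\Psi)$ satisfies
\begin{equation}\label{eq:heavy}
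v_j=\max_{i\in H}v_is^*_{ij},\qquad 1\leq j\leq n.
\end{equation}
If there is only one heavy component, then the profiles converge for every choice of the norms $\nu_t$. The limit is given by $v_j=s^*_{ij}/s^*_{i1}$, where $i\in H$ is arbitrary.
\end{theorem}

\begin{proof}
Replacing $\Psi$ by $D^{-1}\Psi D$, with $D$ positive and diagonal, replaces $v$ by a multiple of $Dv$ and $S^*$ by $D^{-1}S^*D$. This does not affect the statement. We may thus assume that $s_{ij}=1$ on critical edges and $s_{ij}<1$ elsewhere. Since $v^T\otimes S^*=v^T$, the inequality $\geq$ holds in \eqref{eq:heavy}, with equality for $j\in H$. Let $H'$ be the complement of $H$, and fix $j\in H'$.

As $t\to\infty$, each $A^{(t)}$ decreases to the direct sum of the $A^{[l]}$ and a zero block. Hence $\rho_t:=\rho(\Psi^{(t)})\geq h$. By continuity of the JSR, there is a $t_0$ for which the principal submatrices of $\Psi^{(t_0)}$ on $H'$ have JSR less than $h$. Products of $m$ of these submatrices are then $O((\theta h)^m)$ for some $\theta\in(0,1)$.

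Let $t\geq t_0$, and let $A_1^{(t)},A_2^{(t)},\ldots$ generate an extremal trajectory for $\nu_t$ from $e_j$. Put $y(0)=e_j$ and write
\[
\rho_t^{-1}A_m^{(t)}y(m-1)=y(m)+z(m),
\]
with $y(m)$ supported in $H'$ and $z(m)$ supported in $H$. The $m$th point of the trajectory is the sum of $y(m)$ and of images of $z(1),\ldots,z(m)$ under products that do not increase $\nu_t$. Since $y(m)\to0$, it follows that
\[
\nu_t(e_j)\leq\sum_{m\geq1}\nu_t(z(m)).
\]
For $i\in H$, expanding the matrix product gives $z_i(m)=\rho_t^{-m}\sum\omega^t$. The sum runs over the paths of length $m$ from $i$ to $j$ whose nodes after the first lie in $H'$, and $\omega$ is the product of the corresponding entries of $A_m,\ldots,A_1$. Each $\omega$ is at most $s^*_{ij}$, and $\sum\omega^{t_0}=O((\theta h)^m)$. Therefore $z_i(m)\leq C'\theta^m(s^*_{ij})^{t-t_0}$, and
\[
\nu_t(e_j)\leq C''\max_{i\in H}\,(s^*_{ij})^t\,\nu_t(e_i),
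\]
with constants that do not depend on $t$ or $\nu_t$. Taking $t$th roots proves \eqref{eq:heavy}.

If $H$ is a single component, then $s^*_{ii'}=1$ for all $i,i'\in H$, so the rows of $S^*$ indexed by $H$ coincide. Together with $v_1=1$, equation \eqref{eq:heavy} then determines $v$.
\end{proof}

The theorem applies in particular in the generic case of a unique critical cycle. It also shows that the limit, unlike the max algebraic JSR, is not determined by $S$.

\begin{example}
Let $J=\one_{2\times2}$ and $S=\left(\begin{smallmatrix}J&J/2\\J/2&J\end{smallmatrix}\right)$, so that $S^*=S$. For $\Psi=\{S\}$ the profile is always $\one$. For $\Psi=\{S-e_3e_3^T,\,S-e_4e_4^T\}$ we have $h_1=2$. The two matrices $A^{[2]}$ are symmetric with spectral radius $(1+\sqrt5)/2$, so this number is $h_2$. The limit is therefore $(1,1,\frac12,\frac12)^T$.
\end{example}

\section{Computability of the Profiles}
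\label{sec:nec}

We now drop the assumption on the critical graph and look for restrictions on $\Lim(\Psi)$.

\begin{proposition}\label{prop:nec}
Let $\Psi$ be an irreducible set of rational matrices, and suppose that $\Psi^{(t)}$ has a unique Barabanov norm for all $t\geq t_0\geq1$. Then $\Lim(\Psi)$ is an effective continuum.
\end{proposition}

\begin{proof}
Let $I\subset[t_0,\infty)$ be a compact interval with rational endpoints. Put $R=C^{\lceil\max I\rceil}$, with $C$ as in Proposition \ref{prop:elem}. Consider the countably many unknowns
\[
t\in I,\qquad\lambda\in[0,R],\qquad f(x)\in[0,R\|x\|_1]\quad(x\in\Q^n_+).
\]
For all $x,y\in\Q_+^n$, all $c\in\Q_+$ and all families $(y_A)_{A\in\Psi}$ in $\Q^n_+$, impose the constraints
\begin{gather*}
f(e_1)=1,\qquad f(cx)=cf(x),\qquad f(x)\leq f(x+y)\leq f(x)+f(y),\\
\Big|\lambda f(x)-\max_{A\in\Psi}f(y_A)\Big|\leq R\sum_{A\in\Psi}\|A^{(t)}x-y_A\|_1.
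\end{gather*}
They are satisfied by $(t,\rho(\Psi^{(t)}),\nu_t)$. Conversely, any solution $f$ is $R$-Lipschitz for $\|\cdot\|_1$. It extends to a monotone sublinear function on $\R^n_+$ that satisfies \eqref{eq:bar} for $\Psi^{(t)}$. If $f(e_j)=0$ and $s_{ij}>0$, then $f(e_i)=0$, so irreducibility and $f(e_1)=1$ show that $f$ defines a norm. Thus $f=\nu_t$. The solutions form a compact set that projects bijectively onto $I$, and so $t\mapsto v(t)$ is continuous.

Given $z\in\Q^n$ and a rational $\delta>0$, add the constraint $\max_i|f(e_i)^{1/t}-z_i|\geq\delta$. The enlarged system has no solution if and only if
\begin{equation}\label{eq:cert}
\|v(t)-z\|<\delta\quad\text{for all }t\in I.
\end{equation}
By compactness, this happens if and only if some finite subsystem has no solution. The largest violation of the constraints in a finite subsystem is a computable continuous function on a box. Its minimum is a computable number, whose positivity can be confirmed in finite time. So there is a procedure which halts exactly when \eqref{eq:cert} holds.

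For each integer $j\geq t_0$, search for a subdivision of $[j,j+1]$ into rational intervals $I$, each with a point $z$ satisfying \eqref{eq:cert} for $\delta=1/j$. The search ends because $v$ is uniformly continuous on $[j,j+1]$. List the points $z$ in the order of their intervals. Consecutive intervals share an endpoint, so the steps of this computable sequence tend to zero. Its accumulation set is $\Lim(\Psi)$.
\end{proof}

\section{Realisation of Effective Continua}
\label{sec:real}

We now prove the converse of Proposition \ref{prop:nec}. Until Theorem \ref{thm:main}, we fix an effective continuum $K_0\subset[0,1]^d$. We first encode $K_0$ in the letter frequencies of the words on which a certain matrix product vanishes. We then construct matrices whose Barabanov norm at parameter $t$ is governed by those words whose length is close to a fixed multiple of $t$. Finally we reduce the construction to two matrices.

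For a word $w=a_1\cdots a_m$ we write $|w|=m$. Given matrices $G_a$ indexed by the letters, we put $G_w=G_{a_m}\cdots G_{a_1}$. The set of all words over $\Sigma$, including the empty word, is $\Sigma^*$.

\subsection{Encoding by Words}

\begin{lemma}\label{lem:machine}
There is a counter machine that never halts, with counters $c_0,c_1,\ldots,c_d$ among others, such that the following holds. If $c_i(j)$ is the value of $c_i$ after $j$ steps, then the points
\[
\xi(j)=\frac{(c_1(j),\ldots,c_d(j))}{c_0(j)+1}
\]
lie in $[0,1]^d$, satisfy $\|\xi(j+1)-\xi(j)\|\to0$, and have accumulation set $K_0$.
\end{lemma}

\begin{proof}
Let $(x_k)$ be a sequence defining $K_0$. Truncating its coordinates, we may assume that it lies in $[0,1]^d$. The machine works in stages $k=1,2,\ldots$. In stage $k$ it increments $c_0$ to $k$ and computes the integers $\lfloor kx_{k,i}\rfloor$, using only its other counters. It then moves each $c_i$ monotonically to $\lfloor kx_{k,i}\rfloor$. Thus $c_i\leq c_0$ at all times, and one step changes $\xi$ by at most $1/(c_0+1)$, which tends to zero. Throughout stage $k\geq2$ we have $\|\xi-x_k\|\leq\|x_k-x_{k-1}\|+3/k$. So the two sequences have the same accumulation points.
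\end{proof}

\begin{lemma}\label{lem:words}
There exist a finite alphabet $\Sigma$ with subsets $\Sigma_1,\ldots,\Sigma_d$, square integer matrices $G_a$ $(a\in\Sigma)$, integer vectors $\alpha,\beta$, and a function $\varphi:[1,\infty)\to[0,1]^d$ with the following properties. Put $Q(w)=\beta^TG_w\alpha$, and let $b_i(w)$ be the number of letters of $w$ that lie in $\Sigma_i$. Then:
\begin{enumerate}[(i)]
\item $Q\geq0$, and $Q$ has a zero of every even length, including length $0$;
\item $b_i(w)=|w|\varphi_i(|w|)+o(|w|)$ as $|w|\to\infty$, uniformly over the zeros $w$ of $Q$;
\item the accumulation set of $\varphi(\tau)$ as $\tau\to\infty$ is $K_0$, and for every $\delta\in(0,1)$,
\[
\sup_{\delta\tau\leq\tau'\leq2\tau}\|\varphi(\tau')-\varphi(\tau)\|\to0\qquad(\tau\to\infty).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A letter consists of one bit on each of finitely many \emph{tracks}, together with a mark saying whether or not it is \emph{closing}. There is one track for each state and each counter of the machine of Lemma \ref{lem:machine}. There are also tracks named $\Lambda,b_1,\ldots,b_d$, and $2d+2$ slack tracks. Let $\Sigma_i$ be the set of letters with bit $1$ on track $b_i$.

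The \emph{content} of a word is the integer vector listing its length $L$ and the number of ones on each track. A \emph{block} is a word in which the last letter, and no other, is closing. Every integer vector with $L\geq1$ and all other entries in $[0,L]$ is the content of a block. We represent a configuration of the machine by the indicator vector of its state and the values of its counters. Say that a nonnegative integer vector $z'$ \emph{follows} $z$ if the conditions below hold, where primes refer to entries of $z'$:
\begin{enumerate}[(a)]
\item $\Lambda'=2\Lambda$ and $\Lambda'\leq L'\leq2\Lambda'$;
\item the state and counter entries of $z$ and $z'$ represent consecutive configurations;
\item $(c_0'+1)b_i'\leq L'c_i'\leq(c_0'+1)b_i'+c_0'$ for $1\leq i\leq d$;
\item the slack entries of $z'$ are the gaps in the $2d+2$ inequalities of (a) and (c).
\end{enumerate}
Conditions (a), (c) and (d) together amount to a system of polynomial equations. Condition (b) is a finite disjunction of systems of linear equations, one for each branch of each instruction. A decrement needs no inequality, because $c'=c-1$ and $c'\geq0$ force $c\geq1$. Taking sums of squares for conjunctions and products for disjunctions, we obtain an integer polynomial $P\geq0$ such that, for nonnegative integer vectors, $P(z,z')=0$ if and only if $z'$ follows $z$.

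Let $z_0$ represent the initial configuration, with $\Lambda=1$ and all remaining entries zero. Each word $w$ splits uniquely into blocks, with contents $z_1,\ldots,z_j$, and a remainder with no closing letter, with content $y$. Define
\[
Q(w)=\sum_{l=1}^jP(z_{l-1},z_l)+(\text{length of the remainder}).
\]
Append a letter with content $y_a$. If it is not closing, then $(z_j,y)$ becomes $(z_j,y+y_a)$. If it is closing, then $(z_j,y)$ becomes $(y+y_a,0)$ and the sum grows by $P(z_j,y+y_a)$. Consider the vector formed by the sum and by all monomials in $(z_j,y)$ of degree at most $\deg P$. In both cases it is multiplied by an integer matrix $G_a$ that depends only on the letter. Hence $Q(w)=\beta^TG_w\alpha$ for suitable integer vectors $\alpha,\beta$.

The zeros of $Q$ are the concatenations of blocks in which each $z_l$ follows $z_{l-1}$. In such a word, block $l$ has $\Lambda=2^l$ and represents the configuration after $l$ steps. Its length $L_l$ lies in $[2^l,2^{l+1}]$, and it contains $\lfloor L_l\xi_i(l)\rfloor$ letters of $\Sigma_i$. Every choice of integers $L_l$ in these ranges occurs, since all entries required of $z_l$ are at most $L_l$. For the counters and the gaps in (c) this holds because they are at most $l$. So the lengths of the zeros with $j\geq0$ blocks are exactly the integers in $[2^{j+1}-2,\,2^{j+2}-4]$. This proves (i).

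Put $\varphi(\tau)=\xi(\lfloor\log_2\tau\rfloor)$. Then (iii) follows from Lemma \ref{lem:machine}. For a zero $w$ with $j\geq1$ blocks, we have $\lfloor\log_2|w|\rfloor\in\{j,j+1\}$ and
\[
\big|b_i(w)-|w|\xi_i(j)\big|\leq j+\sum_{l=1}^j2^{l+1}\|\xi(l)-\xi(j)\|=o(2^j),
\]
because $\xi$ is bounded and its steps tend to zero. This proves (ii).
\end{proof}

Next we remove the negative entries, by a variant of a device of Turakainen \cite{Tur}.

\begin{lemma}\label{lem:pos}
There are an integer $N$, an integer vector $u\gg0$ in $\R^N$ and a basis vector $\gamma$ of $\R^N$ with the following property. Let $p$ be any sufficiently large multiple of $\|u\|_1$, and put $q=p^2$. Then there exist nonnegative integer matrices $M_{i,a}$ $(1\leq i\leq d,\ a\in\Sigma)$ with all column sums equal to $q$, and an integer vector $r\geq\frac{q}{2\|u\|_1}\one$, such that for all $w\in\Sigma^*$,
\begin{equation}\label{eq:rg}
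r^TM_{i,w}u=q^{|w|+1}-p^{|w|}Q(w)-1,\qquad\gamma^TM_{i,w}u=p^{b_i(w)}.
\end{equation}
\end{lemma}

\begin{proof}
Let the $G_a$ have order $n_0$, and put $N=2n_0+3$. With superscripts $\pm$ denoting positive and negative parts, set
\[
H_a=\begin{pmatrix}G_a^+&G_a^-\\G_a^-&G_a^+\end{pmatrix},\qquad E=\begin{pmatrix}I&-I\end{pmatrix},\qquad\tilde u=\begin{pmatrix}\alpha^++\one\\\alpha^-+\one\end{pmatrix}.
\]
Then $EH_a=G_aE$ and $E\tilde u=\alpha$, so $\beta^TEH_w\tilde u=Q(w)$. Obtain $M_{i,a}$ from the block diagonal matrix $\operatorname{diag}(pH_a,\,1,\,p^{b_i(a)},\,0)$ by changing the last row so that all column sums equal $q$. Put
\[
u=(\tilde u^T,1,1,1)^T,\qquad\gamma=e_{N-1},\qquad r^T=\frac{q}{\|u\|_1}\one^T-(\beta^TE,1,0,0).
\]
For large $p$ the last rows are nonnegative and $r$ satisfies the stated bound. The first $N-1$ coordinates of $M_{i,w}u$ are $(p^{|w|}H_w\tilde u,\,1,\,p^{b_i(w)})$, and the sum of all its coordinates is $q^{|w|}\|u\|_1$. This gives \eqref{eq:rg}.
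\end{proof}

\subsection{A Family with an Explicit Barabanov Norm}

Let $n=1+dN$, and write $x\in\R^n$ as $(x_1;x^1,\ldots,x^d)$, with $x_1\in\R$ and \emph{parts} $x^i\in\R^N$. Let $u^i$ be the vector whose $i$th part is $u$ and whose other entries are zero. For $\eps\in(0,1]$ put $\lambda=q+\eps$, and let $\Phi(\eps)$ consist of the matrices given by
\begin{align*}
A_ax&=\big(\lambda x_1;\;M_{1,a}x^1,\ldots,M_{d,a}x^d\big),\qquad a\in\Sigma,\\
A_\#x&=\Big(\lambda x_1+\sum_{i=1}^d\gamma^Tx^i;\;ur^Tx^1,\ldots,ur^Tx^d\Big),\\
B&=\eps\,\one_{n\times n}.
\end{align*}
The new letter $\#$ ends a round. In each round a part loses a little weight and the first coordinate gains a little, and the norm will measure the best ratio of gain to loss. The only role of $B$ is to make the set irreducible.

Comparing exponentially small quantities through repeated rounds is an idea of Freivalds \cite{Fre}, and a rank one reset was applied to the JSR in \cite{BT}. Block triangular families also underlie the examples of irregular marginal growth in \cite{VM}. Our uniqueness argument is in the spirit of the rank one criterion of Morris \cite{Mor}.

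\begin{proposition}\label{prop:norm}
Let $p$ be as in Lemma \ref{lem:pos}, with $p^2\geq16n(d+1)\|u\|_1$. For every $\eps\in(0,1]$, the set $\Phi(\eps)$ has JSR $\lambda$ and a unique Barabanov norm $\nu$ with $\nu(e_1)=1$. For each index $j$ in the $i$th part,
\begin{equation}\label{eq:comp}
\frac{F_i(\eps)}{4\|u\|_1}\leq\nu(e_j)\leq\nu(u^i)=F_i(\eps),
\end{equation}
where
\begin{equation}\label{eq:F}
F_i(\eps)=\sup_{w\in\Sigma^*}\frac{p^{b_i(w)}}{\lambda^{|w|+1}-q^{|w|+1}+p^{|w|}Q(w)+1}.
\end{equation}
\end{proposition}

Since $n$ and $u$ do not depend on $p$, such a $p$ exists. We fix one from now on.

\medskip
\begin{proof}
The empty word shows that $F_i\geq1/(1+\eps)$. Also $\lambda^{m+1}-q^{m+1}\geq\eps p^{2m}$ for all $m\geq0$. Hence
\begin{equation}\label{eq:Fb}
\frac12\leq F_i\leq\sup_{m\geq0}\frac{p^m}{\eps p^{2m}+1}\leq\frac1{2\sqrt\eps}.
\end{equation}

Let $\Delta=\Sigma\cup\{\#\}$ and $\hat A_a=A_a/\lambda$ for $a\in\Delta$. For $x\geq0$ define
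\[
\nu(x)=\sup_{W\in\Delta^*}(\hat A_Wx)_1.
\]
This function is monotone and sublinear. Each $\hat A_a$ fixes $e_1$, so $\nu(e_1)=1$. No $\hat A_a$ decreases the first coordinate, so the empty word can be omitted from the supremum, and
\begin{equation}\label{eq:bell}
\nu(x)=\max_{a\in\Delta}\nu(\hat A_ax).
\end{equation}

We next compute $\nu(u^i)$. For $w\in\Sigma^*$ we have $\hat A_{w\#}u^i=g(w)e_1+(1-\ell(w))u^i$, where
\[
g(w)=\frac{\gamma^TM_{i,w}u}{\lambda^{|w|+1}},\qquad1-\ell(w)=\frac{r^TM_{i,w}u}{\lambda^{|w|+1}}.
\]
By Lemma \ref{lem:pos}, $0<\ell(w)<1$ and $F_i=\sup_wg(w)/\ell(w)$. Any $W\in\Delta^*$ has the form $w_1\#\cdots w_k\#w'$ with $w_1,\ldots,w_k,w'\in\Sigma^*$. Then
\[
(\hat A_Wu^i)_1=\sum_{j=1}^kg(w_j)\prod_{l<j}(1-\ell(w_l))\leq F_i\sum_{j=1}^k\ell(w_j)\prod_{l<j}(1-\ell(w_l))\leq F_i.
\]
For $W=(w\#)^k$ the left side tends to $g(w)/\ell(w)$ as $k\to\infty$. Thus $\nu(u^i)=F_i$. Since $\one\leq e_1+\sum_iu^i$, the function $\nu$ is finite, and \eqref{eq:Fb} gives $\eps\nu(\one)\leq d+1$.

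If $j$ is in the $i$th part, then $e_j\leq u^i$. Moreover $\hat A_\#e_j\geq u^i/(4\|u\|_1)$, by the bound on $r$ and $\lambda\leq2q$. Together with \eqref{eq:bell}, this proves \eqref{eq:comp}. In particular $\nu(e_j)\geq1/(8\|u\|_1)$ for every $j$. So $\nu$ defines a norm, and $\|x\|_1\leq8n\|u\|_1\nu(x)$. Consequently
\begin{equation}\label{eq:B}
\nu(Bx)=\eps\nu(\one)\|x\|_1\leq8n(d+1)\|u\|_1\,\nu(x)\leq\frac\lambda2\,\nu(x),\qquad x\geq0.
\end{equation}
By \eqref{eq:bell} and \eqref{eq:B}, $\nu$ is a Barabanov norm for $\Phi(\eps)$, and the JSR is $\lambda$.

To prove uniqueness, let $\nu'$ and $\nu''$ be Barabanov norms with $\nu'(e_1)=\nu''(e_1)=1$. Let $x(m)$ be an extremal trajectory for $\nu'$ from a nonzero $x\geq0$. The sequence $\nu(x(m))$ is nonincreasing, and it is bounded away from zero by equivalence of norms. By \eqref{eq:B}, the trajectory uses $B$ only finitely often. For $W\in\Delta^*$, Lemma \ref{lem:pos} shows that the $i$th part of $A_Wu^i$ has $1$-norm at most $q^{|W|}\|u\|_1$. As $q<\lambda$ and $u\gg0$, all parts of $x(m)$ tend to zero. Since $\nu'(x(m))=\nu'(x)$, it follows that $x(m)\to\nu'(x)e_1$. But $\nu''$ does not increase along the trajectory, so $\nu''(x)\geq\nu'(x)$. By symmetry, $\nu'=\nu''$.
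\end{proof}

\begin{lemma}\label{lem:asym}
Put $\tau=t/(2\log_2p)$. Then $F_i(2^{-t})^{1/t}=2^{\varphi_i(\tau)/2}+o(1)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Here $\eps=2^{-t}=p^{-2\tau}$, and it is enough to show that $\log_pF_i=\tau\varphi_i(\tau)+o(\tau)$.

For the lower bound, take a zero $w$ of $Q$ of length $m\in(\tau-2,\tau]$. Then
\[
\lambda^{m+1}-q^{m+1}\leq(m+1)\eps q^m(1+\eps)^m\leq(\tau+1)e^{\eps\tau}.
\]
So the denominator in \eqref{eq:F} is $O(\tau)$, while $b_i(w)=\tau\varphi_i(\tau)+o(\tau)$ by Lemma \ref{lem:words}.

For the upper bound, note first that a word with $Q(w)\neq0$ has $Q(w)\geq1$, so its term in \eqref{eq:F} is at most $1$. For a zero $w$ of length $m$, the denominator is at least $\max\{1,\eps p^{2m}\}$. The logarithm to base $p$ of its term is therefore at most
\[
b_i(w)-2\max\{0,m-\tau\}.
\]
Fix $\delta\in(0,1)$. As $b_i(w)\leq m$, this expression is at most $\delta\tau$ for $m\leq\delta\tau$, and at most $0$ for $m\geq2\tau$. For $\delta\tau\leq m\leq2\tau$, Lemma \ref{lem:words} gives $b_i(w)=m\varphi_i(\tau)+o(\tau)$ uniformly. Since $0\leq\varphi_i\leq1$, the expression is then at most $\tau\varphi_i(\tau)+o(\tau)$. As $\delta$ was arbitrary, the result follows.
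\end{proof}

\subsection{Reduction to a Pair}

Every entry of a matrix in $\Phi(\eps)$ has the form $m+m'\eps$ with nonnegative integers $m,m'$. We now turn this family into the Hadamard powers of one pair. Reductions to pairs and to zero-one entries that keep track of the JSR are known \cite{JB}. The versions below also keep track of all Barabanov norms.

\begin{lemma}\label{lem:pair}
List $\Phi(\eps)$ as $A_0,\ldots,A_k$ with $A_k=B$. There is an irreducible pair $\Psi$ with entries in $\{0,\frac12,1\}$ such that the following holds for every $t\geq1$, with $\eps=2^{-t}$ and $\nu$ as in Proposition \ref{prop:norm}. The set $\Psi^{(t)}$ has JSR $\lambda$ and a unique Barabanov norm $\nu_t$. Each coordinate has a label $(i,j)\in\{1,\ldots,n\}\times\{0,\ldots,k\}$ independent of $t$, all labels occur, and the first coordinate has label $(1,0)$. The value of $\nu_t$ at a basis vector with label $(i,j)$ is
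\begin{equation}\label{eq:label}
\lambda^{-1}\max_{j\leq l\leq k}\nu(A_le_i),
\end{equation}
which equals $\nu(e_i)$ when $j=0$.
\end{lemma}

\begin{proof}
We first reduce the number of matrices. For $y=(y^0,\ldots,y^k)\in(\R^n)^{k+1}$ put
\[
Xy=\lambda\,(0,y^0,\ldots,y^{k-1}),\qquad Yy=\Big(\sum_{j=0}^kA_jy^j,0,\ldots,0\Big).
\]
Give the coordinate $y^j_i$ the label $(i,j)$. The matrix $X$ carries $(i,j)$ to $(i,j+1)$ for $j<k$, and $Y$ carries $(i,k)$ to every $(i',0)$. So $\{X,Y\}$ is irreducible. For $y\geq0$ define
\[
f_l(y)=\lambda^{-1}\nu\Big(\sum_{j=0}^{k-l}A_{j+l}y^j\Big),\qquad\tilde\nu(y)=\max_{0\leq l\leq k}f_l(y).
\]
Since $A_k\gg0$, this gives a norm. Its values at the basis vectors are \eqref{eq:label}, and $\tilde\nu(x,0,\ldots,0)=\nu(x)$. We have $\tilde\nu(Yy)=\lambda f_0(y)$ and $f_l(Xy)=\lambda f_{l+1}(y)$, where $f_{k+1}=0$. Hence $\tilde\nu$ is a Barabanov norm for $\{X,Y\}$, and the JSR is $\lambda$.

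Let $\nu'$ be any Barabanov norm for $\{X,Y\}$. Iterating \eqref{eq:bar} and using $X^{k+1}=0$, we find
\[
\nu'(y)=\max_{0\leq l\leq k}\lambda^{-l-1}\nu'(YX^ly)=\max_{0\leq l\leq k}\lambda^{-1}\nu'\Big(\sum_{j=0}^{k-l}A_{j+l}y^j,0,\ldots,0\Big).
\]
So the restriction of $\nu'$ to the first factor is a Barabanov norm for $\Phi(\eps)$, and it determines $\nu'$. Thus $\nu'$ is a multiple of $\tilde\nu$.

We now split the entries. Write each entry $m+m'\eps$ of $X$ and $Y$ as a sum of $m$ terms $1$ followed by $m'$ terms $\eps$. For a label $\sigma$, let $n_\sigma\geq1$ be the largest number of terms in an entry in row $\sigma$ of $X$ or $Y$. Replace the coordinate $\sigma$ by copies $(\sigma,1),\ldots,(\sigma,n_\sigma)$ with the same label, and let $\Pi$ be the zero-one matrix that adds up the copies of each coordinate. For $Z\in\{X,Y\}$, let $R_Z$ have in position $((\sigma,\kappa),\sigma')$ the $\kappa$th term of $z_{\sigma\sigma'}$, or $0$ if there is no such term. Then $\Pi R_Z=Z$, and each entry of $R_Z\Pi$ is $0$, $1$ or $\eps$. Therefore
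\[
\{R_X\Pi,R_Y\Pi\}=\Psi^{(t)},
\]
where $\Psi$ is the pair obtained for $\eps=\frac12$. If $z_{\sigma\sigma'}>0$, then every copy of $\sigma'$ is carried to $(\sigma,1)$. By the choice of $n_\sigma$, there is a $\sigma'$ whose copies are carried to all copies of $\sigma$. Hence $\Psi$ is irreducible.

Since $\Pi(R_Z\Pi)=Z\Pi$, the function $\nu_t=\tilde\nu\circ\Pi$ on the nonnegative cone defines a Barabanov norm for $\Psi^{(t)}$, with constant $\lambda$. Conversely, by \eqref{eq:bar}, any Barabanov norm $\nu'$ for $\Psi^{(t)}$ equals $\nu''\circ\Pi$ on the cone, where $\nu''(y)=\lambda^{-1}\max_Z\nu'(R_Zy)$. As $\Pi$ maps the nonnegative cone onto the nonnegative cone, $\nu''$ is a Barabanov norm for $\{X,Y\}$. So $\nu'$ is a multiple of $\nu_t$.
\end{proof}

We can now prove the main result. For a vector $v$ with more than $d$ entries, write $\pi(v)=(v_2,\ldots,v_{d+1})$. Recall that $v_1=1$ for all profiles.

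\begin{theorem}\label{thm:main}
Let $d\geq1$ and $K\subset(0,\infty)^d$. The following are equivalent.
\begin{enumerate}[(i)]
\item $K$ is an effective continuum.
\item $K=\pi(\Lim(\Psi))$ for some finite irreducible set $\Psi$ of nonnegative rational matrices such that $\Psi^{(t)}$ has a unique Barabanov norm for all large $t$.
\item There is an irreducible pair $\Psi$ of nonnegative rational matrices such that $\Psi^{(t)}$ has a unique Barabanov norm for all $t\geq1$, and $\pi$ maps $\Lim(\Psi)$ homeomorphically onto $K$.
\end{enumerate}
If these hold and $K\subset[1,\sqrt2]^d$, then the pair can be chosen with entries in $\{0,\frac12,1\}$ and with $\rho(\Psi^{(t)})=q+2^{-t}$ for a positive integer $q$. Such a pair can be computed from a program for a sequence defining $K$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). Proposition \ref{prop:nec} shows that (ii) implies (i). We prove that (i) implies (iii).

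Suppose first that $K\subset[1,\sqrt2]^d$, and let $K_0\subset[0,1]^d$ be its image under the coordinatewise map $x\mapsto2\log_2x$. This is an effective continuum: truncate a sequence defining $K$ to $[1,2]^d$, apply the map, and round the $j$th term to within $1/j$. Let $\Psi$ be the pair given by Lemma \ref{lem:pair} for this $K_0$. Every step in its construction is algorithmic.

Order the coordinates so that, for $1\leq i\leq d$, coordinate $i+1$ has a label $(j,0)$ with $j$ in the $i$th part. By \eqref{eq:comp} and Lemma \ref{lem:asym},
\[
v_{i+1}(t)=F_i(2^{-t})^{1/t}+o(1)=2^{\varphi_i(\tau)/2}+o(1).
\]
Lemma \ref{lem:words}(iii) now gives $\pi(\Lim(\Psi))=K$.

The $t$th root of each entry of a matrix in $\Phi(2^{-t})$ tends to $0$, $\frac12$ or $1$, and $\lambda^{1/t}\to1$. By \eqref{eq:label}, \eqref{eq:sand} and \eqref{eq:comp}, each entry of $v(t)$ therefore has the form
\[
\max\{\theta_1,\ \theta_2v_2(t),\ \ldots,\ \theta_{d+1}v_{d+1}(t)\}+o(1),
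\]
with constants $\theta_i\in\{0,\frac12,1\}$ that depend only on the entry. So $\pi$ is injective on the compact set $\Lim(\Psi)$, and is a homeomorphism onto $K$.

For general $K$, choose a rational $c>0$ and an integer $m\geq1$ with $K\subset[c,2^{m/2}c]^d$. As above, $K'=(K/c)^{(1/m)}\subset[1,\sqrt2]^d$ is an effective continuum. Let $\Psi'$ be the pair constructed for $K'$, and put $D=\operatorname{diag}(1,c,\ldots,c)$ and $\Psi=D^{-1}(\Psi')^{(m)}D$. The Barabanov norms of $\Psi^{(t)}$ are those of $(\Psi')^{(mt)}$ composed with $D^{(t)}$. Hence they are unique, and $\Lim(\Psi)=D\,\Lim(\Psi')^{(m)}$. This proves (iii).
\end{proof}

\section{Divergence and Undecidability}
\label{sec:cons}

Let $\mathcal U$ be the class of irreducible pairs with entries in $\{0,\frac12,1\}$ whose Hadamard powers $\Psi^{(t)}$, $t\geq1$, all have a unique Barabanov norm. For such a pair, the max algebraic JSR and the norms $\|\cdot\|_v$ are easily computed from $S$. The situation for the limit is quite different.

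\begin{corollary}\label{cor:undec}
\begin{enumerate}[(i)]
\item For each $d\geq1$ there is a pair in $\mathcal U$ for which $\Lim(\Psi)$ is homeomorphic to $[0,1]^d$. In particular, the rescaled Barabanov norms need not converge.
\item There is a pair in $\mathcal U$ whose rescaled norms converge to a norm $\|\cdot\|_v$ for which $v_2$ is not a computable number.
\item No algorithm, given a pair known to lie in $\mathcal U$, decides whether its rescaled norms converge.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $K=[1,\frac43]^d$ in Theorem \ref{thm:main}.

For (ii), take $d=1$ and $x_j=1+\sum4^{-i}$, where the sum is over those $i\in\{1,\ldots,j\}$ for which the $i$th Turing machine halts within $j$ steps. This sequence converges to a noncomputable number in $[1,\frac43]$.

For (iii), fix a computable sequence in $[1,\frac43]$ whose steps tend to zero and which accumulates at every point of this interval. Given a Turing machine, follow this sequence for as long as the machine runs, and stay constant once it halts. Theorem \ref{thm:main} computes a pair in $\mathcal U$ from the resulting program. Its rescaled norms converge if and only if the machine halts.
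\end{proof}

\begin{remark}
The pair of Lemma \ref{lem:pair} has exactly $d+1$ critical components. Indeed, its critical cycles are the cycles of entries equal to $1$. The entries of $\Phi(\eps)$ with nonzero constant term define a graph whose strongly connected components are the first coordinate and the $d$ parts, because $ur^T\gg0$. Neither step of the reduction changes the number of components that contain a cycle. Taking $d=1$ in Corollary \ref{cor:undec}(i), we see that the convergence statement in Theorem \ref{thm:heavy} is sharp: it fails with two heavy components.
\end{remark}

The critical components in these examples are large, and one might suspect that this is what causes divergence. Our last result shows that the same sets of limits occur when all critical cycles are loops.

\begin{proposition}\label{prop:loops}
Let $\Psi\in\mathcal U$ have $\mu=1$. There is an irreducible set $\hat\Psi$ of four rational matrices such that:
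\begin{enumerate}[(i)]
\item $S(\hat\Psi)$ has unit diagonal, and its other entries are at most $\frac12$;
\item $\hat\Psi^{(t)}$ has a unique Barabanov norm for every $t\geq1$;
\item $\Lim(\hat\Psi)=\{(v,v,v)\mid v\in\Lim(\Psi)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Psi$ act on $\R^n$, and put $\eps=2^{-t}$. Consider the following maps of $(x,y,z)\in(\R^n)^3$, which we call of type $1$, $2$ and $3$ respectively:
\[
(x,\;y+\eps A^{(t)}x,\;0)\quad(A\in\Psi),\qquad(0,\;y,\;z+\eps y),\qquad(x+\eps z,\;0,\;z).
\]
They form the $t$th Hadamard power of an irreducible set $\hat\Psi$ satisfying (i). Let $\hat\rho$ be their JSR and $\hat\nu$ any Barabanov norm for them. Write $\hat\nu_k$ for the restriction of $\hat\nu$ to the $k$th factor, and $P_k$ for the projection onto that factor.

The powers of the map of type $2$ are unbounded, so $\hat\rho>1$. Products of maps of a single type grow at most linearly, so every nonzero extremal trajectory changes type. Suppose that one starting at $\zeta\geq0$ begins with exactly $m\geq1$ maps of type $l$, with product $U$. Then $U\zeta$ is supported in factors $l$ and $l+1$ (modulo $3$), and the next map $T$ annihilates one of these factors. So $TU\zeta=TP_kU\zeta$ for some $k$, and
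\[
\hat\nu(\zeta)=\hat\rho^{-m-1}\hat\nu(TP_kU\zeta)\leq\hat\rho^{-m}\hat\nu_k(P_kU\zeta).
\]
The reverse inequality holds for every $k$ and every product $U$ of length $m$, by monotonicity. Hence
\begin{equation}\label{eq:types}
\hat\nu(\zeta)=\max\hat\rho^{-m}\hat\nu_k(P_kU\zeta),
\end{equation}
where the maximum is over all $k$, all $m\geq1$ and all products $U$ of $m$ maps of one type.

Take $\zeta=(x,0,0)\neq0$. Terms of the form $\hat\rho^{-m}\hat\nu_1(x)$ cannot attain the maximum. The other nonzero terms are $\hat\rho^{-m}\eps\,\hat\nu_2(\sum_{j=1}^mA_j^{(t)}x)$ with $A_j\in\Psi$, and by convexity they are largest when all $A_j$ are equal. The same reasoning applies to the other two factors. With $c=\eps\max_{m\geq1}m\hat\rho^{-m}$, we obtain
\[
\hat\nu_1(x)=c\max_{A\in\Psi}\hat\nu_2(A^{(t)}x),\qquad\hat\nu_2=c\,\hat\nu_3,\qquad\hat\nu_3=c\,\hat\nu_1.
\]
So $\hat\nu_1$ is a Barabanov norm for $\Psi^{(t)}$, and $c^{-3}=\rho(\Psi^{(t)})$. By \eqref{eq:types}, $\hat\nu_1$ determines $\hat\nu$, which proves (ii). Finally $c^{1/t}\to\mu^{-1/3}=1$, which proves (iii).
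\end{proof}

\section{Concluding Remarks}
\label{sec:conc}

The max algebraic Barabanov norms of \cite{GMW} are the only possible limits of conventional Barabanov norms under Hadamard powers. A single heavy critical component selects one of them. In general no norm is selected, and for rational sets with unique Barabanov norms the sets of limits are, up to projection, exactly the effective continua.

Our matrices are large and have many zero entries. We have not determined the least dimension in which unique norms can diverge, or whether Theorem \ref{thm:main} holds for strictly positive pairs. We also leave open the description of $\Lim(\Psi)$ when the conventional norms are not unique.

\end{document}
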